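\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{assume}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hl}{\hat\lambda}

\begin{document}

\title{Orchestration in NDN-based Computing Networks with Polylogarithmic Heavy-Traffic Overhead for a Bounded Service Catalog}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Named Data Networking (NDN) lets any node that hosts a named function or data item serve a request for it. Feng et al.\ gave a throughput-optimal orchestration algorithm for such networks, with a backlog bound that grows at least linearly in the number of nodes $n$. We reduce the dependence on network size in heavy traffic. Consider $\Phi$ services of bounded chain length, independent consumers with bounded i.i.d.\ requests of total rate $\lambda_\Sigma$, capacities that fit whole packets, and load $\rho<1$. We design an algorithm in which nodes know the network and share request counts, but do not know the rates. On every connected topology, its average interest backlog is
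$O(\lambda_\Sigma\min\{\sqrt\Phi\log X,\,n^{1/4}\}\log X/(1-\rho))$
plus a polynomial term that is independent of the load, where $X$ is the instance size. For a bounded number of services, the coefficient of $\lambda_\Sigma/(1-\rho)$ is therefore $O(\log^2X)$, however long the routes are. We also construct networks on which every policy has coefficient $\Omega(\log n)$ with two services, and $\Omega(n^{1/12}/\sqrt{\log n})$ with many services.
\end{abstract}

\section{Introduction}
\label{sec_intro}
Edge applications spread their functions and data over many devices, so one request may cross a long sequence of congested links and processors. An orchestrator must decide where functions run, which paths requests take, and when they move. Many algorithms make these decisions without losing throughput. Much less is known about how the backlog near capacity must grow with the network.

For NDN-based computing networks, Feng et al.~\cite{sdado} introduced the SDADO algorithm, which builds on backpressure \cite{te} and DCNC \cite{dcnc}. Their main theorem bounds the average interest backlog by $(B_0+B_1)/\epsilon$. Here $\epsilon$ is a slack available at every queue, and $B_0,B_1$ are proportional to the number of nodes. Recent work in this line covers service DAGs and proves rate stability of the physical queues \cite{dag}.

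The sharpest general bounds that we know come from emulating product-form networks. They give a backlog proportional to the number of constraints in single-hop networks \cite{swz}, and a delay $O(h/(1-\rho))$ on fixed $h$-hop routes in acyclic networks with Poisson arrivals \cite{sx}. Nearly size-independent delay is known for particular systems such as the input-queued switch \cite{swz,aw}. Maximum pressure policies are asymptotically optimal when there is a single pooled bottleneck \cite{dl}. These results do not bound the effect of many bottlenecks along long routes by less than a linear function of their number.

This paper strengthens the main theorem of \cite{sdado}, in its model, through a Factorization Assisted Dynamic Orchestration (FADO) algorithm. Under the packet and arrival assumptions of Section~\ref{sec_model}, our contributions are the following: i) we show how to pace consumers jointly so that the heavy-traffic backlog is governed by a factorization norm of the routing matrix; ii) we prove that, for bounded chain length, every demand has a load-optimal routing whose norm is $O(\min\{\sqrt\Phi\log X,n^{1/4}\})$; iii) we prove that a logarithmic factor is unavoidable with two services, and a polynomial factor with many. The improvement concerns the coefficient of $1/(1-\rho)$. It has a cost in information: FADO needs a map of the network at each node, which SDADO does not.

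Several ingredients come from other areas. Factorization norms are a standard tool in discrepancy theory \cite{mnt}, and our linear feedback is in the spirit of the self-balancing walk \cite{als}. The recursion on trees is used for private distance queries in \cite{sealfon}. The exponent $1/4$ is known for the discrepancy of unique shortest paths \cite{bodwin}. We obtain it for arbitrary fractional flows by rerouting them between random hubs, sampled as in \cite{uy}. Packets track fluid rates through the greedy rule analyzed in \cite{cup} and a comparison like that of \cite{yn}. The lower bounds use the matching argument of \cite{akt,ast} and unique-path graphs of the kind in \cite{hesse}.

Section~\ref{sec_model} gives the model and Section~\ref{sec_plan} the route planning. Sections~\ref{sec_fado} and~\ref{sec_analysis} describe and analyze FADO. Section~\ref{sec_lower} states the lower bounds, and Section~\ref{sec_concl} concludes. Throughout, $C$ and $c$ are positive absolute constants that may change between occurrences.

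\section{System Model}
\label{sec_model}
\subsection{Network and Service Model}
Time is slotted. The network is a directed graph on $n$ nodes, connected when directions are ignored. As in \cite{sdado}, neighbors can exchange control values in every slot. There are $\Phi$ services, each with at least one consumer. Service $\phi$ has functions $(\phi,1),\dots,(\phi,K_\phi)$ and a data producing step $(\phi,0)$, each hosted by a given set of nodes. Let $K=\max_\phi K_\phi$.

A \emph{session} $s$ is a service together with one of its consumers. Each request is an interest packet that starts at the consumer and must be committed to $(\phi,K_\phi),\dots,(\phi,0)$ in this order. A \emph{commodity} is a session together with a stage $k$. Let $N$ be the number of commodities, and let $M$ be the number of \emph{resources}, meaning links, processors and producers.

The \emph{layered graph} of a session has a vertex $(i,k)$ for each node $i$ and stage $k$, and a sink. It has forwarding arcs $(i,k)\to(j,k)$ along links. At the hosts, it has commitment arcs $(i,k)\to(i,k-1)$ and producing arcs from $(i,0)$ to the sink. Each arc uses one resource.

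\subsection{Queuing Model}
Session $s$ generates $a_s(t)$ requests in slot $t$, with mean $\lambda_s$. Let $\lambda_\Sigma=\sum_s\lambda_s$.

\begin{assume}
\label{as_arr}
The vectors $a(t)$ are i.i.d.\ over slots. The sessions split into mutually independent groups, each of which generates at most $A$ requests per slot, where $A\ge1$.
\end{assume}

In \cite{sdado} each node generates at most $A_{\max}$ requests per slot. Assumption~\ref{as_arr} then holds with $A=A_{\max}$ if the consumers are independent, and with $A=nA_{\max}$ in every case. We measure the instance size by
\[
X=2+A+n+M+N .
\]

Each non-sink vertex $v$ of each layered graph holds an initially empty queue, with
\begin{equation}
Q_v(t+1)\le[Q_v(t)-\mathrm{out}_v(t)]^++\mathrm{in}_v(t).
\label{eq_queue}
\end{equation}
Here $\mathrm{out}_v$ and $\mathrm{in}_v$ count the packets assigned to arcs leaving and entering $v$, and $\mathrm{in}_v$ includes new requests. Let $Q(t)$ count all interests in the network, including those waiting at consumers, and put
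\[
\bar Q=\limsup_{t\to\infty}\frac1t\sum_{\tau<t}Q(\tau).
\]
The backlog in \cite{sdado} weights each interest by its data packet size, so it is at most $z_{\max}\bar Q$, where $z_{\max}$ is the largest size. Like the theorem of \cite{sdado}, our results concern interests and not the returning data.

\subsection{System Constraints}
A packet using an arc consumes its data size at a link or producer, and its processing complexity at a processor. In each slot, the consumption at a resource is at most its capacity. For interests on link $(i,j)$, this capacity is the mean data rate of link $(j,i)$. We keep Assumption~2 of \cite{sdado} and do not need its Assumption~1.

\begin{assume}
\label{as_size}
Either i) each capacity is an integer multiple of every corresponding packet consumption, or ii) all data sizes are equal and all processing complexities are equal.
\end{assume}

In case ii), round each capacity down to a whole number of packets, which does not change the feasible actions. Discard resources of zero capacity. A whole slot given to arc $a$ then moves an integer number $q_a\ge1$ of packets. Let $q=\max_aq_a$.

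\section{Route Planning}
\label{sec_plan}
\subsection{Routes and Load}
A \emph{route} of session $s$ is a nonnegative unit flow $f^s$ from its starting vertex to its sink, with arc values at most $n$. A \emph{routing} gives a route to each session of positive rate. Its matrix $V$ has a row for each resource $e$ and a column for each such session:
\[
V_{es}=\sum_{a\text{ using }e}f^s_a/q_a .
\]
Each row sums to at most $nN$. The \emph{load} $\rho(\lambda)$ is the minimum of $\max_e(V\lambda)_e$ over routings, and a routing that attains it is \emph{optimal}. Removing cycles keeps a routing optimal and makes $V_{es}\le K+1$. Thus a finite load is at most $(K+1)\lambda_\Sigma$.

The hypothesis of \cite{sdado} is $\chi+\epsilon\one\in\Lambda$, where $\chi$ is the size-weighted rate vector and $\Lambda$ is the capacity region. Averaging the packet movements of a stable policy shows that rates in $\Lambda$ have load at most $1$. Since $(1+\epsilon/\chi_{\max})\chi\le\chi+\epsilon\one$, that hypothesis implies $\rho=\rho(\lambda)<1$ and
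\begin{equation}
\frac1{1-\rho}\le1+\frac{\chi_{\max}}\epsilon .
\label{eq_eps}
\end{equation}

\subsection{Factorization of the Routing Matrix}
For a factorization $V=PR$, write $P_e$ for the rows of $P$ and $R_s$ for the columns of $R$. The \emph{factorization norm} is
\[
\gamma_2(V)=\min_{V=PR}\ \max_e\|P_e\|\,\max_s\|R_s\|,
\]
with Euclidean norms on the right.

Let $\hl$ be a rate estimate with entries at most $A$ and $\hat\rho=\rho(\hl)<1$. Sessions with $\hl_s=0$ are left out. The \emph{plan} for $\hl$ consists of an optimal routing and a factorization $V=PR$ with $\|P_e\|\le1$, chosen jointly to minimize
\begin{equation}
\Gamma=\Big(\hl_\Sigma\sum\nolimits_s\hl_s\|R_s\|^2\Big)^{1/2}\ \ge\ \sum\nolimits_s\hl_s\|R_s\|.
\label{eq_Gamma}
\end{equation}
Minimizing $\Gamma^2$ is a semidefinite program of polynomial size. Its variables are the flows and the Gram matrix of the vectors $P_e,R_s$.

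\section{Factorization Assisted Dynamic Orchestration (FADO)}
\label{sec_fado}
Each node knows the network, the services and $A$. Request counts are broadcast on a spanning tree, which takes at most one number per session per link per slot. (SDADO exchanges one number per commodity.) Each request waits $n$ slots at its consumer while its count spreads. All nodes can then run the same deterministic computation. We shift time by these $n$ slots and account for them in Appendix~\ref{app_thm}.

Let $F=\mathrm{diag}(\hl)$. For absolute constants $c_0,C_0$ fixed in Appendix~\ref{app_pace}, a plan has the parameters
\begin{gather*}
\delta=\tfrac12(1-\hat\rho),\quad \delta'=\delta/(nN),\quad L=\lceil c_0\log_2X\rceil,\\
b=4C_0^2AL,\quad D=\lceil2^{L/8}/\delta^2\rceil,\quad \eta=1/(XD),
\end{gather*}
and the matrix of smoothing times
\begin{equation}
\Theta=b\left[\delta^{-2}F^{1/2}(R^{\top}R+I)F^{1/2}+F^{-1}\right].
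\label{eq_Theta}
\end{equation}
The plan is \emph{accurate} for a vector $\lambda$ if $|\lambda_s-\hl_s|\le\eta\hl_s$ for all sessions. Let $\bar\lambda(t)$ be the empirical rate vector before slot $t$, with $\bar\lambda(0)=0$.

\begin{algorithm}
\caption{FADO-pacing in slot $t$}
\label{alg_pace}
\begin{algorithmic}[1]
\IF{there is no current plan accurate for $\bar\lambda(t)$}
\STATE Discard any plan. If $\rho(\bar\lambda(t))<1$, make the plan for $\hl=\bar\lambda(t)$. Otherwise return $x(t)=0$.
\ENDIF
\STATE If the age of the plan is a multiple of $D$, set $Z\gets0$.
\STATE $u\gets F^{1/2}\Theta^{-1}F^{-1/2}Z$.
\STATE Call the slot \emph{good} if $u\ge-\hl$ and $Vu\le\delta\one$.
\STATE $x(t)\gets\hl+\delta'\one+u\,1_{\rm good}$.
\STATE At the end of the slot, $Z\gets Z+a(t)-\hl-u$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}
\caption{FADO-allocation at resource $e$ in slot $t$}
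\label{alg_alloc}
\begin{algorithmic}[1]
\STATE For each session $s$ and each of its arcs $a$ using $e$, add $x_s(t)f^s_a/q_a$ to the counter of $a$.
\STATE If the largest counter at $e$ is at least $1$, subtract $1$ from it and assign $q_a$ packets to its arc $a$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg_pace} computes a fluid release rate $x_s(t)$, taken to be zero for sessions outside the plan. It smooths most strongly those combinations of request fluctuations that affect the resources. The $D$ slots between resets of $Z$ form an \emph{epoch}. In every slot with a plan,
\begin{equation}
x(t)\ge0,\qquad Vx(t)\le(\hat\rho+\delta+\delta)\one=\one .
\label{eq_feas}
\end{equation}
Algorithm~\ref{alg_alloc} turns these rates into feasible packet assignments. Its counters start at zero and are kept when the plan changes.

\section{Algorithm Analysis}
\label{sec_analysis}
The first lemma shows that a small factorization norm can be had with no loss of throughput.

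\begin{lem}
\label{lem_route}
With Assumption~\ref{as_size}, every rate vector of finite load has an optimal routing with $\gamma_2(V)\le Cg$, where
\[
g=(K+1)\min\{\sqrt\Phi\log X,\ n^{1/4}\}.
\]
Every plan satisfies $\Gamma\le Cg\hl_\Sigma$ and $\Gamma^2\le(K+1)\hl_\Sigma M$.
\end{lem}
\begin{proof}See Appendix~\ref{app_route}.\end{proof}

Define fluid consumer queues by $Y_s(0)=0$ and
\[
Y_s(t+1)=[Y_s(t)+a_s(t)-x_s(t)]^+ .
\]

\begin{lem}
\label{lem_pace}
With Assumptions~\ref{as_arr} and~\ref{as_size}, suppose that a plan accurate for $\lambda$ is run forever, from any finite initial values of its queues $Y_s$. Then, with probability $1$,
\[
\limsup_{t\to\infty}\frac1t\sum_{\tau<t}\sum_sY_s(\tau)\le CAL\Big(\frac{\Gamma+\hl_\Sigma}\delta+N\Big).
\]
\end{lem}
\begin{proof}See Appendix~\ref{app_pace}.\end{proof}

The two lemmas lead to our main result.

\begin{thm}
\label{thm_main}
With Assumptions~\ref{as_arr} and~\ref{as_size}, let $\rho<1$, as holds whenever $\chi+\epsilon\one\in\Lambda$ for some $\epsilon>0$. Then FADO satisfies, with probability $1$,
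\begin{align}
\bar Q\le{}&CA(K+1)\min\{\sqrt\Phi\log X,\,n^{1/4}\}\,\frac{\lambda_\Sigma\log X}{1-\rho}\notag\\
&+C(A+q)MN\log X .
\label{eq_main}
\end{align}
The first term may also be replaced by
\[
CA\,[(K+1)\lambda_\Sigma+M]\,\frac{\log X}{1-\rho}.
\]
\end{thm}
\begin{proof}See Appendix~\ref{app_thm}.\end{proof}

The ratio $\bar Q/\lambda_\Sigma$ is the mean interest delay in the sense of Little's law. For bounded $A$, $K$ and $\Phi$, its heavy-traffic term is within $O(\log^2X)$ of the order $1/(1-\rho)$ of a single congested queue. The alternative bound shows that little is lost on instances where \eqref{eq_main} gives no gain.

\begin{coro}
Under the assumptions of Theorem~\ref{thm_main}, let $A$, $K$, $q$, $z_{\max}$ and the node degrees be bounded. If $\chi+\epsilon\one\in\Lambda$, then $\bar Q=O(n\log X/\epsilon)$ with probability $1$. This is within a factor $\log X$ of the order $n/\epsilon$ in \cite{sdado}.
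\end{coro}
\begin{proof}
The producers serve at most $qn$ requests per slot. Hence $\lambda_\Sigma\le qn$ and $\epsilon nN/z_{\max}\le qn$. Now use $M=O(n)$, inequality \eqref{eq_eps}, and the alternative bound.
\end{proof}

\section{Lower Bounds}
\label{sec_lower}
The next theorem applies to every policy, even a centralized one that knows all future requests. Its networks have one-way links, unit sizes and capacities, $K=0$, and independent Bernoulli sessions, so $A=1$.

\begin{thm}
\label{thm_lower}
Each of the following holds for infinitely many $n$, on a suitable $n$-node network whose request rates are scaled to any load $\rho\in[1-1/n,1)$.

i) There are two services, and every policy has, with probability $1$,
\[
\bar Q\ge c\,\frac{\lambda_\Sigma\log n}{1-\rho}.
\]

ii) There are at most $n$ services, and every policy has, with probability $1$,
\[
\bar Q\ge c\,\frac{n^{1/12}}{\sqrt{\log n}}\cdot\frac{\lambda_\Sigma}{1-\rho}.
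\]
\end{thm}
\begin{proof}See Appendix~\ref{app_lower}.\end{proof}

The network in part i) illustrates the gain. It has $\lambda_\Sigma=2\rho$, $X=O(n)$, and mean route length of order $n$. One producer of load $\rho$ serves $n/2$ commodities, so the slack of \cite{sdado} satisfies $\epsilon\le2(1-\rho)/n^2$. The bound of \cite{sdado} is thus $\Omega(n^3/(1-\rho))$, and a bound linear in route length would be of order $n/(1-\rho)$. FADO achieves
\[
\bar Q=O\Big(\frac{\log^2n}{1-\rho}+n^2\log n\Big).
\]

\section{Conclusions}
\label{sec_concl}
Under Assumptions~\ref{as_arr} and~\ref{as_size} with bounded $A$ and $K$, the worst-case coefficient of $\lambda_\Sigma/(1-\rho)$ in the optimal heavy-traffic interest backlog depends strongly on the number of services. For a bounded catalog of at least two services, its order lies between $\log n$ and $\log^2n$. With polynomially many services, it lies between $n^{1/12}$ and $n^{1/4}$ up to logarithms. We have not closed either gap. It is also open whether the additive term in \eqref{eq_main} can be reduced, and whether one-hop backlog information suffices for these bounds.

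\appendices
\section{Proof of Lemma \ref{lem_route}}
\label{app_route}
We use standard properties of $\gamma_2$ \cite{mnt,lss}. It is a norm, and its value on a block-diagonal matrix is the maximum over the blocks. Directly from the definition,
\begin{align}
\gamma_2(B_1UB_2)&\le\beta_1\beta_2\,\gamma_2(U),\label{eq_mult}\\
\gamma_2([U_1\ \cdots\ U_\Phi])&\le\sqrt\Phi\,\max\nolimits_\phi\gamma_2(U_\phi),\label{eq_side}
\end{align}
where $\beta_1$ bounds the $\ell_1$ norms of the rows of $B_1$, and $\beta_2$ those of the columns of $B_2$.

\subsection{The Bound in Terms of Services}
Take a rooted forest whose trees have at most $\nu$ vertices each. Let $U_{vx}=1$ if $v$ lies on the path from $x$ to its root, and $U_{vx}=0$ otherwise. We claim that
\begin{equation}
\gamma_2(U)\le1+\log_2\nu .
\label{eq_tree}
\end{equation}
It suffices to treat one tree. Choose a vertex $o$ whose deletion leaves components of size at most $\nu/2$. The nonzero entries for which the path from $x$ to $v$ contains $o$ form an all-ones rectangle, of norm $1$. The remaining entries form the matrix of the forest without $o$. Induction proves \eqref{eq_tree}.

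Start from an optimal routing. The sessions of a service $\phi$ have identical layered graphs. Add their rate-weighted flows and cancel all cycles. Route each of these sessions by the random walk that leaves a vertex along an arc chosen in proportion to the resulting flow. Induction in topological order shows that the new rate-weighted routes add up to that flow. The routing therefore remains optimal.

Since the flow is acyclic, the walk can be generated by letting every vertex choose its outgoing arc independently in advance. These choices form a forest. For a fixed forest, the arc-by-session incidence matrix consists of zero rows and a submatrix of the matrix in \eqref{eq_tree}, with $\nu\le n(K+1)$. By convexity, the matrix $(f^s_a)$ of service $\phi$ has norm at most $1+\log_2(n(K+1))$.

Within this service, each row of $V$ is a sum of at most $K+1$ arc rows with coefficients $1/q_a\le1$. Now \eqref{eq_mult} and \eqref{eq_side} give $\gamma_2(V)\le C(K+1)\sqrt\Phi\log X$.

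\subsection{Rerouting between Hubs}
Consider finitely many simple paths $p$ in the physical graph, with volumes $\mu_p>0$ and link indicator vectors $\one_p$. Let $\mathcal U$ be the set of link-by-path matrices $U$ with entries in $[0,n]$ such that each column $U_p$ is a unit flow between the endpoints of $p$, and
\[
\sum\nolimits_p\mu_pU_p=\sum\nolimits_p\mu_p\one_p .
\]
This set is convex and compact. We prove that
\begin{equation}
\min_{U\in\mathcal U}\gamma_2(U)\le Cn^{1/4}.
\label{eq_hub}
\end{equation}

For probability vectors $w$ on links and $\pi$ on paths, let $\mathcal N(U)$ be the nuclear norm of $\mathrm{diag}(w)^{1/2}\,U\,\mathrm{diag}(\pi)^{1/2}$. It is known that $\gamma_2(U)=\max_{w,\pi}\mathcal N(U)$ \cite{lss}. For $U=PR$, put
\[
\alpha=\sum\nolimits_ew_e\|P_e\|^2,\qquad \beta=\sum\nolimits_p\pi_p\|R_p\|^2 .
\]
Then $\mathcal N(U)\le\sqrt{\alpha\beta}$. For positive weights, $\mathcal N(U)$ equals the infimum of $(\alpha+\beta)/2$ over factorizations. So $\mathcal N$ is continuous, convex in $U$, and concave in $(w,\pi)$. By the minimax theorem and continuity, it suffices to fix positive $w,\pi$ and find $U\in\mathcal U$ with $\mathcal N(U)\le Cn^{1/4}$.

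Let $w(x)$ be the total weight of the links incident to node $x$, so that $\sum_xw(x)=2$. Give link $e=(x,y)$ the \emph{length} $l_e=\min\{w(x),w(y)\}$. Then
\begin{equation}
w_e\le l_e,\qquad \sum_e\frac{w_e}{l_e}\le\sum_{e=(x,y)}\Big(\frac{w_e}{w(x)}+\frac{w_e}{w(y)}\Big)\le n .
\label{eq_len}
\end{equation}

Give each node $x$ an independent exponential variable of rate $w(x)$. Let $H_i$ be the set of nodes whose variable is at most $2^i$, for $0\le i\le J=\lceil\frac12\log_2n\rceil$. Then $\E|H_i|\le2^{i+1}$ and $\E|H_i|^2\le6\cdot4^i$.

The \emph{$i$-head} of $p$ is its part up to its first node in $H_i$. The \emph{$i$-tail} is its part from its last such node. Both equal $p$ if there is no such node. The length of either is at most the total weight of its nodes outside $H_i$. Therefore
\begin{equation}
\Pr\{\text{the $i$-head has length}\ge r\}\le e^{-2^ir},
\label{eq_head}
\end{equation}
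and the same holds for the $i$-tail.

Let $p_i$ be the part of $p$ between its first and last nodes in $H_i$, which is empty if there are fewer than two. Let $p_{-1}$ be empty. The links of $p_i\setminus p_{i-1}$ split into at most two subpaths with endpoints in $H_i$, which we call \emph{pieces of level $i$}. For $i\ge1$, they can be taken so that each lies in the $(i-1)$-head or the $(i-1)$-tail.

A piece of level $i$ has \emph{class} $k\ge0$ if its length is in $[k2^{-i},(k+1)2^{-i})$. The probability that $p$ has a piece of level $i$ and class $k$ is at most $3e^{-k/2}$. For $i\ge1$ this follows from \eqref{eq_head}. For $i=0$ it holds because a simple path has length at most $2$.

Group the pieces of all paths by level, class and ordered pair of endpoints. Replace each piece by the volume-weighted average of its group, and leave $p\setminus p_J$ as it is. This preserves each unit flow and the total volume on each link. A path has fewer than $n$ nonempty parts, so the resulting matrix $U$ lies in $\mathcal U$.

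The contribution of level $i$ and class $k$ to $U$ factors as $PR$. Here the columns of $P$ are the group averages, and $R_p$ indicates the at most two groups that $p$ uses. Entries of $P$ lie in $[0,1]$ and $w_e\le l_e$, so
\[
\alpha\le|H_i|^2(k+1)2^{-i},\qquad \E\beta\le6e^{-k/2}.
\]
By Cauchy--Schwarz, this contribution has
\[
\E\mathcal N\le6\cdot2^{i/2}\sqrt{k+1}\,e^{-k/4}.
\]
The sum over $k\ge0$ and $i\le J$ is at most $Cn^{1/4}$.

For the unchanged links, take $P=\mathrm{diag}(l_e^{-1/2})$, with $R_{ep}=l_e^{1/2}$ if $e\in p\setminus p_J$ and $R_{ep}=0$ otherwise. By \eqref{eq_len} and \eqref{eq_head}, $\alpha\le n$ and $\E\beta\le2^{1-J}$. This part also has $\E\mathcal N\le Cn^{1/4}$. The triangle inequality for $\mathcal N$ proves \eqref{eq_hub}.

\subsection{The Bound in Terms of Nodes}
Decompose an acyclic optimal routing into paths of the layered graphs. Each has at most $K+1$ \emph{legs}, which are simple physical paths within one stage. Give a leg the volume equal to its request rate times its data size. Replace each leg by its column in a matrix $U$ satisfying \eqref{eq_hub}.

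The hosts and the data volume on each link are unchanged, so the new routing is optimal. The link rows of $V$ have the form $B_1UB_2$. Here $B_1$ is diagonal, with entries $z_{\max}$ divided by link capacity, which are at most $1$. The columns of $B_2$ have $\ell_1$ norm at most $K+1$. The remaining rows of $V$ form a matrix whose columns have $\ell_1$ norm at most $K+1$. By \eqref{eq_mult} and the triangle inequality, $\gamma_2(V)\le C(K+1)n^{1/4}$.

Choosing the better of the two routings gives $\gamma_2(V)\le Cg$, and hence $\Gamma\le Cg\hl_\Sigma$. Finally, an acyclic optimal routing with $P=I$ has
\[
\sum\nolimits_s\hl_s\|R_s\|^2\le(K+1)\sum\nolimits_e(V\hl)_e\le(K+1)M ,
\]
which gives the last claim. \hfill$\square$

\section{Proof of Lemma \ref{lem_pace}}
\label{app_pace}
Consider one epoch, with times $0\le t\le D$ and $Z(D)$ taken before the reset. Put $\xi(t)=a(t)-\hl$. For a random variable, $\|\cdot\|_r$ denotes its $L^r$ norm.

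\subsection{Moments at a Fixed Time}
Bernstein's inequality \cite{blm} has the following moment form. A sum of independent centered variables, each bounded by $\beta$ and with total variance $\sigma^2$, has $L^r$ norm at most $C(\sigma\sqrt r+\beta r)$ for $r\ge2$.

Take deterministic coefficients $h_{st}$, and let $v^2=\sum_{s,t}\hl_sh_{st}^2$. For one group and one slot, $|\sum_sh_{st}a_s(t)|\le A\max|h|$ and
\[
\E\Big(\sum\nolimits_sh_{st}a_s(t)\Big)^2\le A\sum\nolimits_s\lambda_sh_{st}^2\le2A\sum\nolimits_s\hl_sh_{st}^2 .
\]
Since $\hl_\Sigma\le AN\le X^2$, the mean of $\sum h_{st}\xi_s(t)$ has absolute value at most $\eta(D\hl_\Sigma)^{1/2}v\le v$. Hence
\begin{equation}
\Big\|\sum\nolimits_{s,t}h_{st}\xi_s(t)\Big\|_L\le C\big(v\sqrt{AL}+AL\max|h|\big).
\label{eq_bern}
\end{equation}

Let $\zeta=F^{-1/2}Z$, so that
\[
\zeta(t+1)=(I-\Theta^{-1})\zeta(t)+F^{-1/2}\xi(t).
\]
For any $b\ge AL$, definition \eqref{eq_Theta} gives $\Theta\succeq I$ and
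\begin{gather}
b\Theta^{-1}\preceq F,\qquad b\Theta^{-1}\preceq\delta^2F^{-1},\label{eq_T1}\\
bRF^{1/2}\Theta^{-1}F^{1/2}R^\top\preceq\delta^2I .\label{eq_T2}
\end{gather}
Write $|y|_\Theta^2=y^\top\Theta y$. In $y^\top\zeta(t)$, the coefficient vector of $\xi(t-1-j)$ is $F^{-1/2}(I-\Theta^{-1})^jy$. Diagonalizing $\Theta$ gives
\[
v^2\le\sum\nolimits_{j\ge0}\|(I-\Theta^{-1})^jy\|^2\le|y|_\Theta^2 .
\]
The map $I-\Theta^{-1}$ does not increase $|\cdot|_\Theta$. By Cauchy--Schwarz and \eqref{eq_T1}, each coefficient of session $s$ therefore has absolute value at most
\[
|y|_\Theta\big((\Theta^{-1})_{ss}/\hl_s\big)^{1/2}\le|y|_\Theta/\sqrt b .
\]
So \eqref{eq_bern} bounds $\|y^\top\zeta(t)\|_L$ by $C_0\sqrt{AL}\,|y|_\Theta$, for an absolute constant $C_0\ge1$ that does not depend on $b\ge AL$. This fixes $C_0$. With $b=4C_0^2AL$,
\begin{equation}
\|y^\top\zeta(t)\|_L\le\tfrac12\sqrt b\,|y|_\Theta .
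\label{eq_lin}
\end{equation}

Let ${\bf e}_s$ be a coordinate vector. Apply \eqref{eq_lin} to $y=\Theta^{-1}F^{1/2}R^\top P_e^\top$, to $y=\Theta^{-1}F^{1/2}{\bf e}_s$, and to $y=F^{1/2}{\bf e}_s$. Using \eqref{eq_T2}, \eqref{eq_T1} and \eqref{eq_Theta}, respectively, we get
\begin{gather}
\|(Vu)_e\|_L\le\delta/2,\qquad \|u_s\|_L\le\tfrac12\min\{\hl_s,\delta\},\label{eq_u}\\
\|Z_s\|_L\le C\sigma_s,\label{eq_Z}
\end{gather}
where
\[
\sigma_s=AL\Big(\frac{\hl_s(\|R_s\|+1)+X^{-2}}\delta+1\Big).
\]
By \eqref{eq_u} and Markov's inequality, a slot is bad, meaning not good, with probability at most $(M+N)2^{-L}\le X2^{-L}$.

\subsection{Fluctuation over an Epoch}
Define
\[
G_s=\max_{t\le D}|Z_s(t)|+\sum_{t<D}|u_s(t)|\,1_{\rm bad}(t).
\]
We show that $\|G_s\|_2\le C\sigma_s$, with $C$ independent of $c_0\ge18$. By H\"older's inequality, the second term has $L^2$ norm at most
\[
\tfrac12D\delta(X2^{-L})^{1/4}\le X^{1/4}2^{-L/8}/\delta\le X^{-2}/\delta .
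\]

For the first term, cut the epoch into blocks of $B=\lceil(X\delta)^{-2}\rceil$ slots, the last possibly shorter. There are at most $2^L$ blocks. In one block, $|Z_s|$ is at most its initial value, plus the largest absolute partial sum of $\xi_s$, plus $\sum|u_s|$. By \eqref{eq_Z}, Doob's and Bernstein's inequalities, and \eqref{eq_u}, the $L^L$ norm of this bound is at most
\[
C\sigma_s+C\big((A\hl_sBL)^{1/2}+AL\big)+\eta\hl_sB+B\delta\le C\sigma_s .
\]
Here we used $\hl_s^{1/2}/X\le\hl_s+X^{-2}$, $\hl_s\le A$, and $\eta\hl_sB\le1$. A maximum over $2^L$ blocks increases the $L^L$ norm by a factor of at most $2$. Thus $\|G_s\|_2\le C\sigma_s$.

By Lemma~\ref{lem_route} and \eqref{eq_Gamma}, $\hl_s\|R_s\|\le\Gamma\le X^2$, so $\sigma_s\le2LX^3/\delta$. Also $\delta'D\ge2^{L/8}/(X^2\delta)$. We can therefore fix the absolute constant $c_0$ so that
\begin{equation}
\|G_s\|_2\le\delta'D/4 .
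\label{eq_small}
\end{equation}

\subsection{Successive Epochs}
Within an epoch,
\[
a_s(t)-x_s(t)+\delta'=Z_s(t+1)-Z_s(t)+u_s(t)1_{\rm bad}(t).
\]
The partial sums of the left side are at most $G_s$ in absolute value. Let $Y_s^k$ be the queue at the start of epoch $k$, and let $G_s^k$ be that epoch's copy of $G_s$. During the epoch, $Y_s\le Y_s^k+2G_s^k$, and
\[
Y_s^{k+1}\le[Y_s^k-\delta'D]^++2G_s^k .
\]
The variables $G_s^k$ are i.i.d.\ over $k$.

Consider a random walk reflected at zero, whose i.i.d.\ increments have mean $-\mu<0$ and variance $\sigma^2$. From any initial state, its time average converges almost surely to its stationary mean, which is at most $\sigma^2/(2\mu)$ \cite{kingman}. Apply this to the increments $2G_s^k-\delta'D$. By \eqref{eq_small}, the upper time average of $Y_s$ is at most
\[
4\E G_s+\frac{4\E G_s^2}{\delta'D}\le5\|G_s\|_2\le C\sigma_s .
\]
Finally, $1=\hat\rho+2\delta\le X\hl_\Sigma+2\delta$, so $NX^{-2}/\delta\le\hl_\Sigma/\delta+2$. Summing over $s$ and using \eqref{eq_Gamma} proves the lemma. \hfill$\square$

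\section{Proof of Theorem \ref{thm_main}}
\label{app_thm}
\subsection{The Plan Eventually Stops Changing}
Almost surely $\bar\lambda(t)\to\lambda$, and coordinates with $\lambda_s=0$ remain zero. The function $\rho(\cdot)$ is monotone and homogeneous, so $\rho(\bar\lambda(t))\to\rho<1$. The tolerances $\eta$ of all sufficiently late plans are then bounded away from zero. A plan made late enough is never discarded, so there is a last plan.

The last plan is accurate for every later $\bar\lambda(t)$, and hence for $\lambda$. Since $\eta\le\delta\le1/2$, it satisfies
\begin{equation}
\hl_\Sigma\le2\lambda_\Sigma,\qquad 1-\rho\le1-(1-\eta)\hat\rho\le3\delta .
\label{eq_last}
\end{equation}
For each $j$, the $j$th plan is made at a stopping time. If it is accurate for $\lambda$, Lemma~\ref{lem_pace} applies almost surely to running it forever from that time. Taking a countable intersection over $j$ shows that the lemma holds for the last plan.

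\subsection{Packets Follow the Fluid}
A resource has at most $N$ counters; pad with zero counters to have exactly $N$. By \eqref{eq_feas}, they gain at most $1$ in total per slot. We show by induction that after each slot, any $k$ counters sum to at most
\[
S_k=k\Big(1+\sum\nolimits_{j=k+1}^N1/j\Big).
\]
If no counter is reduced, all are below $1$. If the reduced counter is among the $k$, their sum has not increased. Otherwise the reduced counter was at least as large as each of them, so their sum is at most $\frac k{k+1}(S_{k+1}+1)=S_k$.

Each counter thus stays in $[0,1+\ln N]$. Over any interval, the number of packets assigned to arc $a$ differs from its fluid amount by at most $q_a(1+\ln N)$. Iterating \eqref{eq_queue} gives
\[
Q_v(t)\le\max_{t_0<t}\Big[\mathrm{in}_v(t_0)+\sum_{t_0<\tau<t}\big(\mathrm{in}_v(\tau)-\mathrm{out}_v(\tau)\big)\Big].
\]
In every slot and under every plan, the net fluid outflow is $x_s(t)$ at the starting vertex of $s$ and zero at its other queues. It follows that
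\[
Q_v(t)\le(2+\ln N)\sum\nolimits_{a\text{ incident to }v}q_a ,
\]
with the extra term $Y_s(t)+A$ at a starting vertex.

There are at most $MN$ arcs. At most $nAN$ requests are waiting for their counts to spread, and $n\le M+1$. Therefore
\[
Q(t)\le\sum\nolimits_sY_s(t)+C(A+q)MN\log X .
\]
Lemma~\ref{lem_pace}, inequality \eqref{eq_last} and $\Gamma\le Cg\hl_\Sigma$ now give \eqref{eq_main}. The other bound in Lemma~\ref{lem_route} implies $\Gamma\le(K+1)\hl_\Sigma+M$, which gives the alternative. \hfill$\square$

\section{Proof of Theorem \ref{thm_lower}}
\label{app_lower}
\subsection{A Matching Estimate}
Let $\mathcal F$ be the set of arrays $\varphi_{jk}\in[-1,1]$ on the $m\times m$ discrete torus whose adjacent entries differ by at most $1/m$. For independent fair signs $\varepsilon_{jk}$ and large $m$,
\begin{equation}
\E\sup_{\varphi\in\mathcal F}\sum\nolimits_{j,k}\varepsilon_{jk}\varphi_{jk}\ge c\,m\sqrt{\log m}.
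\label{eq_akt}
\end{equation}
This is a grid form of the lower bound in \cite{akt}. We prove it by the method of \cite{ast}.

Divide the unit torus into $m^2$ square cells, and let $f=m^2\varepsilon_{jk}$ on cell $(j,k)$. Solve $-\Delta u=f-\int f$. Each Fourier coefficient of $f$ with both frequencies at most $m/2$ in absolute value has second moment at least $cm^2$. By Parseval's identity,
\[
\E\int|\nabla u|^2\ge c\,m^2\log m .
\]
The gradient of the Green function is at most $C/d$ at distance $d$. In $\nabla u(x)$, the sign of a cell at distance $d$ from $x$ thus has a coefficient of size at most $C/(d+1/m)$. The squared coefficients sum to at most $Cm^2\log m$, so Khintchine's inequality gives
\[
\E\int|\nabla u|^4\le C(m^2\log m)^2 .
\]

We use Lipschitz truncation, as stated in \cite{ast}: for $u\in W^{1,4}$ on the torus and $\theta>0$, there is a $\theta$-Lipschitz function $\tilde u$ that equals $u$ outside a set of measure at most $C\theta^{-4}\int|\nabla u|^4$. The gradients agree almost everywhere outside that set. H\"older's inequality on the set gives
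\begin{align*}
\int f\,\Big(\tilde u-\int\tilde u\Big)&=\int\nabla u\cdot\nabla\tilde u\\
&\ge\int|\nabla u|^2-C\theta^{-2}\int|\nabla u|^4 .
\end{align*}
Take $\theta$ to be a large constant times $m\sqrt{\log m}$. The cell averages of $(\tilde u-\int\tilde u)/\theta$ belong to $\mathcal F$, and \eqref{eq_akt} follows.

\subsection{Two Services}
Take $n=2m$ nodes $v_j,v_j'$ for $1\le j\le m$. The links are $e_j=(v_j,v_j')$ and $(v_j',v_{j\pm1})$, where these nodes exist. Service $1$ is produced at $v_m'$ and service $2$ at $v_1'$.

Each service has $m$ sessions of rate $\rho/m$. Session $j$ of service $1$ starts at $v_j$, so it must cross $e_j,\dots,e_m$. Session $j$ of service $2$ starts at $v_{j-1}$, or at $v_1'$ if $j=1$, so it must cross $e_1,\dots,e_{j-1}$. The load is $\rho$.

Let $W_j(t)$ count the interests that cannot reach their producer without crossing $e_j$. Each interest is counted on a prefix or a suffix of the indices. It leaves $W_j$ only by crossing $e_j$, which at most one interest does per slot.

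Consider a window of $T=mB$ slots starting at time $t$, where $B\ge m$. Its $k$th block ends at $t_k=t+kB$. For $\varphi\in\mathcal F$, give $e_j$ in block $k$ the price
\[
y_j(k)=\tfrac1m+\varphi_{jk}-\varphi_{j+1,k}\ge0 .
\]
The prices in a block sum to $1$. The suffix starting at $j$ has price
\[
\psi_{jk}=\tfrac{m-j+1}m+\varphi_{jk}-\varphi_{1k},
\]
and its complement has price $1-\psi_{jk}$. Both change by at most $2/m$ between blocks. Summation by parts gives
\begin{multline}
\sum_{k=1}^m y(k)^\top\big(W(t_k)-W(t_{k-1})\big)\\
\le Q(t_m)+\frac2m\sum_{k=1}^{m-1}Q(t_k).
\label{eq_abel}
\end{multline}

Let $d_{jk}$ be the number of requests of session $j$ of service $1$ in block $k$, minus the corresponding number for service $2$. Let $n_2$ count all service $2$ requests in the window. The left side of \eqref{eq_abel} is at least $\sum d_{jk}\psi_{jk}+n_2-T$. Take the supremum over $\varphi$ and average over $t$. By the ergodic theorem, almost surely
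\begin{multline*}
3\bar Q\ge\E\sup_\varphi\sum d_{jk}\varphi_{jk}\\
-\E\sup_\varphi\Big|\sum d_{jk}\varphi_{1k}\Big|-(1-\rho)T .
\end{multline*}

The $d_{jk}$ are independent and symmetric. Their second and fourth moments give $\E|d_{jk}|\ge c\sqrt{B/m}$. Conditioning on their signs and using Jensen's inequality and \eqref{eq_akt} bounds the first term below by $c\sqrt{T\log m}$.

The sequence $\varphi_{1k}$ is bounded by $1$ and has total variation at most $1$. Summation by parts and Doob's inequality therefore bound the second expectation by $C\sqrt T$. For large $m$ we obtain
\[
3\bar Q\ge c\sqrt{T\log m}-(1-\rho)T .
\]
Choose $T$ to be a multiple of $m$ within a factor of $2$ of $c^2\log m/(16(1-\rho)^2)$. Since $1-\rho\le1/n$, this has $B\ge m$ for large $m$. As $\lambda_\Sigma\le2$, part i) follows.

\subsection{Many Services}
Let $\ell$ be large and odd. A \emph{site} is a pair $(i,x)$ with $1\le i\le\ell$ and $x\in\mathbb Z_{\ell^2}\times\mathbb Z_{\ell^3}$. Each site is a link from its own entry node to its own exit node, so $n=2\ell^6$. For $i<\ell$ and $1\le d\le\ell$, link the exit of $(i,x)$ to the entry of $(i+1,x+(d,d^2))$.

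Each exit in layer $\ell$ is the only producer of its own service. For every $(x,d)$, a session of rate $\rho/\ell$ starts at the entry of $(1,x)$ and requests the service at $(\ell,x+(\ell-1)(d,d^2))$.

A path for this session with steps $d_1,\dots,d_{\ell-1}$ must satisfy $\sum d_i=(\ell-1)d$ and $\sum d_i^2=(\ell-1)d^2$ over the integers, since these sums are smaller than the moduli. Hence $\sum(d_i-d)^2=0$ and the path is unique. Each site lies on $\ell$ session paths, and two such paths share at most one site. The load is $\rho$, and $\lambda_\Sigma=\rho\ell^5$.

For a site $e$, let $W_e(t)$ count the interests whose session path contains $e$ and which have not followed that path through $e$. An interest that leaves its path is never completed and remains counted. Each interest is counted on a suffix of its path.

Over a window of $T\ge\ell$ slots, let $\xi_s$ be the centered number of requests of session $s$. Let $\Xi_e$ be the sum of $\xi_s$ over the sessions through $e$. Then
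\begin{equation}
W_e(t+T)-W_e(t)\ge\Xi_e-(1-\rho)T .
\label{eq_work}
\end{equation}
Let $\mathcal Y$ consist of the vectors $y$ indexed by sites, with entries in $[-1,1]$, whose sum over each suffix of each session path is at most $\beta=C\sqrt{\ell\log\ell}$ in absolute value.

Multiply \eqref{eq_work} by $1+y_e\in[0,2]$ and sum over sites. The left side is at most
\[
\one^\top\big(W(t+T)-W(t)\big)+\beta\big(Q(t+T)+Q(t)\big).
\]
If $\bar Q<\infty$, then $Q(t)=o(t)$, because $Q$ has bounded increments. The first term then averages to zero over $t$. Taking the supremum over $y$ and using the ergodic theorem gives, almost surely,
\begin{equation}
2\beta\bar Q\ge\E\sup_{y\in\mathcal Y}y^\top\Xi-2\ell^6(1-\rho)T .
\label{eq_many}
\end{equation}

Let $\varepsilon_s$ be the sign of $\xi_s$ minus its median, with ties randomized independently to make the sign fair. Then
\[
\E[\varepsilon_s\xi_s]\ge\tfrac12\E|\xi_s|\ge c\sqrt{T/\ell}.
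\]
Let $y_e$ be the majority of the $\ell$ signs of the sessions through $e$. For such a session $s$, we have $\E[y_e\mid\xi_s,\varepsilon_s]=\kappa\varepsilon_s$, with $\kappa$ of order $\ell^{-1/2}$. Thus $\E[y^\top\Xi]\ge c\,\ell^6\sqrt T$.

Given $\varepsilon_s$, the variables $y_e$ along the path of $s$ are independent, because no other session meets that path twice. There are at most $\ell^7$ suffixes. Hoeffding's inequality and a union bound give $\Pr\{y\notin\mathcal Y\}\le1/\ell$ when the constant in $\beta$ is large enough. Replace $y$ by zero on this event. By Cauchy--Schwarz, this lowers $\E[y^\top\Xi]$ by at most $\ell^6\sqrt{T/\ell}$.

For large $\ell$, inequality \eqref{eq_many} therefore gives
\[
2\beta\bar Q\ge\ell^6\big(c\sqrt T-2(1-\rho)T\big).
\]
Take $T=\lfloor c^2/(16(1-\rho)^2)\rfloor$, which is at least $\ell$. Then $\bar Q\ge c\,\lambda_\Sigma\sqrt{\ell/\log\ell}\,/(1-\rho)$, which is part ii). \hfill$\square$

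\begin{thebibliography}{99}
\bibitem{sdado} H. Feng, Y. Zhang, S. Srikanteswara, M. Spoczynski, G. Arrobo, J. Zhu, and N. Himayat, ``Optimal dynamic orchestration in NDN-based computing networks,'' arXiv:2208.03871, 2022.
\bibitem{te} L. Tassiulas and A. Ephremides, ``Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks,'' \emph{IEEE Trans. Autom. Control}, 1992.
\bibitem{dcnc} H. Feng, J. Llorca, A. M. Tulino, and A. F. Molisch, ``Optimal dynamic cloud network control,'' \emph{IEEE/ACM Trans. Netw.}, 2018.
\bibitem{dag} P. Li, J. Zhang, J. Llorca, X. Fu, X. Cheng, and C. Chen, ``Throughput-optimal control of distributed computing networks for service DAGs,'' arXiv:2611.05007, 2026.
\bibitem{swz} D. Shah, N. S. Walton, and Y. Zhong, ``Optimal queue-size scaling in switched networks,'' \emph{Ann. Appl. Probab.}, 2014.
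\bibitem{sx} D. Shah and Q. Xie, ``Centralized congestion control and scheduling in a datacenter,'' arXiv:1710.02548, 2017.
\bibitem{aw} T. Ameen and W. Wang, ``Approaching optimal scaling of queue size for an input-queued switch,'' arXiv:2610.37521, 2026.
\bibitem{dl} J. G. Dai and W. Lin, ``Asymptotic optimality of maximum pressure policies in stochastic processing networks,'' \emph{Ann. Appl. Probab.}, 2008.
\bibitem{mnt} J. Matou\v{s}ek, A. Nikolov, and K. Talwar, ``Factorization norms and hereditary discrepancy,'' \emph{Int. Math. Res. Not.}, 2020.
\bibitem{als} R. Alweiss, Y. P. Liu, and M. Sawhney, ``Discrepancy minimization via a self-balancing walk,'' in \emph{Proc. STOC}, 2021.
\bibitem{sealfon} A. Sealfon, ``Shortest paths and distances with differential privacy,'' in \emph{Proc. PODS}, 2016.
\bibitem{bodwin} G. Bodwin, C. Deng, J. Gao, G. Hoppenworth, J. Upadhyay, and C. Wang, ``The discrepancy of shortest paths,'' in \emph{Proc. ICALP}, 2024.
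\bibitem{uy} J. D. Ullman and M. Yannakakis, ``High-probability parallel transitive-closure algorithms,'' \emph{SIAM J. Comput.}, 1991.
\bibitem{cup} M. Adler, P. Berenbrink, T. Friedetzky, L. A. Goldberg, P. Goldberg, and M. Paterson, ``A proportionate fair scheduling rule with good worst-case performance,'' in \emph{Proc. SPAA}, 2003.
\bibitem{yn} H. Yu and M. J. Neely, ``A new backpressure algorithm for joint rate control and routing with vanishing utility optimality gaps and finite queue lengths,'' arXiv:1701.04519, 2017.
\bibitem{akt} M. Ajtai, J. Koml\'os, and G. Tusn\'ady, ``On optimal matchings,'' \emph{Combinatorica}, 1984.
\bibitem{ast} L. Ambrosio, F. Stra, and D. Trevisan, ``A PDE approach to a 2-dimensional matching problem,'' \emph{Probab. Theory Relat. Fields}, 2019.
\bibitem{hesse} W. Hesse, ``Directed graphs requiring large numbers of shortcuts,'' in \emph{Proc. SODA}, 2003.
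\bibitem{lss} T. Lee, A. Shraibman, and R. \v{S}palek, ``A direct product theorem for discrepancy,'' in \emph{Proc. IEEE Conf. Computational Complexity}, 2008.
\bibitem{blm} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities}. Oxford Univ. Press, 2013.
\bibitem{kingman} J. F. C. Kingman, ``Some inequalities for the queue GI/G/1,'' \emph{Biometrika}, 1962.
\end{thebibliography}

\end{document}
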